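# The near-quadratic cost of removing hyperedge overlap by nonnegative message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph message passing counts a neighbor once for every hyperedge it shares with the receiving node. We ask whether attention and depth can remove this redundancy. Our model is linear propagation with nonnegative weights and arbitrary wiring. First, if all overlap levels are at most $P$, plain two-stage averaging is within total variation distance $1-1/P$ of the uniform average over distinct neighbors. We prove that on some $n$-node hypergraphs of polylogarithmic degree, any fixed improvement requires $\Omega(n^2/\log^2 n)$ wires. Second, among weightings that grow at most polynomially in the number of shared hyperedges, we determine which are cheap at polylogarithmic degree. They are the nonnegative combinations of binomial coefficients, and all others have near-quadratic worst-case cost. Third, for randomized propagation chosen independently of the features, neighbor sampling is worst-case optimal up to a factor $O(\log^2 n)$ at every root-mean-square error below $1/10$. As a consequence, the gap between SUM circuits and OR circuits for an $n\times n$ Boolean matrix can be $\Omega(n/(\log^2 n\log\log n))$. The best earlier bound known to us is $\Omega(\sqrt n/\log^2 n)$, and the new exponent is optimal. We also give explicit matrices with gap $n/\operatorname{polylog} n$.

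## 1. Introduction

A hypergraph records relations among groups of objects, such as the papers of one author or the records that share an attribute. Hypergraph neural networks (HGNNs) usually process it in two stages: hyperedges collect the features of their nodes, and nodes collect the features of their hyperedges (Feng et al., 2019; Huang and Yang, 2021; Chien et al., 2022). The cost is linear in the number of incidences, even when almost all pairs of nodes are neighbors.

When hyperedges overlap, this procedure delivers the same feature several times. Yang et al. (2025) identify such redundant propagation as a weakness of HGNNs. Their model OMA-HGNN measures it by the overlap level of Lee et al. (2021), and balances structural and feature attention separately for different levels. This raises a basic question. **How much of the redundancy can any choice of attention coefficients remove, and at what cost?**

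For maximum aggregation, repetitions are harmless. For sums and means, one can remove them by joining every node directly to its distinct neighbors, but this may take quadratically many operations. Depth, auxiliary nodes and shared partial sums might offer something in between. Whether they do is an instance of an open problem in circuit complexity: how much harder can a Boolean matrix be for SUM circuits than for OR circuits (Jukna and Sergeev, 2013; Find et al., 2016)?

We answer both questions, up to logarithmic factors in the cost, for linear propagation with nonnegative weights. Our contributions are the following.

- **The exact worst-case error.** At overlap level $P$, two-stage averaging has total variation error at most $1-1/P$. On some hypergraphs with $n\operatorname{polylog} n$ incidences, no averaging scheme with $o(n^2/\log^2 n)$ wires does asymptotically better (Theorem 1).
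- **A classification of overlap-aware weightings.** At polylogarithmic node degree, every polynomially bounded weighting by the number of shared hyperedges has either near-linear or near-quadratic worst-case cost (Theorem 2).
- **Optimality of sampling.** With feature-independent randomization, root-mean-square error $\epsilon\le1/10$ costs $n\min\{\epsilon^{-2},n\}$ wires in the worst case, up to a factor $O(\log^2 n)$ (Theorem 3).
- **An almost maximal separation of SUM from OR circuits.** We raise the exponent of the gap from $1/2$ to $1$, also for explicit matrices (Corollary 1 and Theorem 4).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Section 5 compares aggregation methods on one hard instance, and Section 6 concludes. The proofs are in the appendices.

## 2. Related works

### 2.1. Attention and overlap in HGNNs

HGNN (Feng et al., 2019) and UniGCN (Huang and Yang, 2021) derive their coefficients from degrees. Hypergraph attention (Bai et al., 2021) and UniGAT derive them from features through a softmax. Yang et al. (2025) combine the losses of the two mechanisms using meta-learned weights. All these attention coefficients are nonnegative. For graphs, Jia et al. (2020) reduce the cost of aggregation by sharing partial sums. These works propose particular schemes, whereas we bound what any nonnegative scheme can achieve.

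### 2.2. Counting and sampling distinct neighbors

Bressan et al. (2026) show that counting the distinct neighbors of all nodes of a hypergraph takes essentially quadratic time under the Orthogonal Vectors conjecture. The least-rank, or min-hash, method of Cohen (1997) estimates these counts and samples neighbors uniformly, with an overhead of order $\epsilon^{-2}$. Neighbor sampling is also standard in graph networks (Hamilton et al., 2017). Our bounds concern the aggregation of variable features rather than the counts alone. Within our model they are unconditional, allow unlimited preprocessing, and match the factor $\epsilon^{-2}$.

### 2.3. OR circuits and SUM circuits

Every $n\times n$ Boolean matrix has a SUM circuit of size $O(n^2/\log n)$ by Lupanov's construction; see Jukna and Sergeev (2013). Find et al. (2016) obtained matrices with OR circuits of size $O(n)$ that need SUM circuits of size $\Omega(n^{3/2}/\log^2 n)$. This is the largest earlier gap known to us.

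The classical lower bound of Mehlhorn (1979) and Pippenger (1980), which extends an argument of Nechiporuk, applies to matrices without large all-ones rectangles. It bounds both circuit types and so cannot separate them. Lemma 1 below turns that argument into a decomposition of weighted circuits, which remains useful when large rectangles are plentiful.

### 2.4. Rectangles in communication complexity

The principle that a large rectangle cannot suppress accidental intersections comes from the disjointness lower bounds of Babai et al. (1986) and Razborov (1992). Kol et al. (2014) relate rectangle bounds to approximate nonnegative rank, and Göös et al. (2016) approximate rectangles by nonnegative juntas. Lemma 2 is in this spirit. For our purpose it must control every rectangle with only $O(\log n)$ rows and columns, and it must give the sharp constant.

## 3. Preliminaries

### 3.1. Hypergraphs and overlap levels

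Consider a hypergraph with $n$ nodes, none of them isolated, and $m$ node–hyperedge incidences. The degree of a node is the number of hyperedges containing it. Let $c(v,u)$ be the number of hyperedges containing both $v$ and $u$, and let $N(v)=\bigcup_{e\ni v}e$. The **overlap level** of $v$ is

$$
p_v=\frac{\sum_{e\ni v}|e|}{|N(v)|}=\frac{\sum_u c(v,u)}{|N(v)|}.
$$

The sum and the mean over distinct neighbors are given by the matrices

$$
A_{vu}=\mathbf 1[u\in N(v)],\qquad \bar A_{vu}=A_{vu}/|N(v)|.
$$

A nonnegative matrix $B$ is stochastic if its rows sum to one. Its error at $v$ is the total variation distance

$$
\operatorname{err}_v(B)=\tfrac12\sum_u|B_{vu}-\bar A_{vu}|=1-\sum_u\min\{B_{vu},\bar A_{vu}\}.
$$

Matrix inner products and the norms $\|\cdot\|_1$ and $\|\cdot\|_F$ are entrywise. We write $\mathbb N=\{0,1,2,\dots\}$.

### 3.2. Propagation circuits

A **propagation circuit** is a directed acyclic graph with one input and one separate output gate for each node. Every wire has a nonnegative real weight, and every non-input gate takes the weighted sum of its predecessors. The circuit computes a map $x\mapsto Bx$ with $B\ge0$. Its cost $W$ is the number of wires. The wiring and weights may depend arbitrarily on the hypergraph.

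The aggregation steps of $L$ attention layers, including self-loops and nonnegative residual connections, form such a circuit with $O(Lm)$ wires. If the attention depends on features, fix its coefficients at the values they take on a given input. Theorems 1 and 2 then apply to the resulting matrix of neighbor weights. By the chain rule, they also apply to the Jacobian of any network whose gates are differentiable and nondecreasing in each argument, after normalizing rows in the case of Theorem 1. Networks that subtract the outputs of different heads are outside the model.

A SUM circuit is a propagation circuit with unit weights. An OR circuit uses Boolean disjunction in place of addition. We write $\mathrm{SUM}(A)$ and $\mathrm{OR}(A)$ for the least numbers of wires that compute a Boolean matrix $A$.

### 3.3. Hypergraphs from categorical tables

A table assigns each node $v$ a value $z_{vi}\in[q]$ for each of $t$ attributes. Its hypergraph has the hyperedges $\{v:z_{vi}=a\}$. This is the construction used for the Mushroom benchmark in Yang et al. (2025).

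We sometimes divide the attributes into $r$ equal blocks. Then $M(v,u)\in\mathbb N^r$ lists the numbers of attributes on which $v$ and $u$ agree in each block. For $r=1$, we have $M=c$.

## 4. The main results

### 4.1. Two structural lemmas

A $k$-rectangle is the indicator matrix of a set $Y\times X$ with $|X|=|Y|=k$. The first lemma says that a small circuit is built from such rectangles, except on a few entries.

**Lemma 1.** *Let $B$ be computed by a propagation circuit with $W$ wires, and let $k\ge2$. Then $B=R+E$, where $R$ is a nonnegative combination of $k$-rectangles and $E\ge0$ has at most $k^2W$ nonzero entries.* (Proof: see Appendix A.)

The second lemma gives tables in which every rectangle retains a Poisson number of accidental agreements.

**Lemma 2.** *Fix $\lambda,\delta>0$, an integer $r\ge1$ and a function $\psi:\mathbb N^r\to[-1,1]$. Let $\xi$ have $r$ independent Poisson coordinates of mean $\lambda/r$, and put*

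$$
\psi^*=\sup_{h\in\mathbb N^r}\mathbb E\,\psi(h+\xi).
$$

*For all large $n$, there are a table with $t=O(\log n)$ attributes and an integer $k=O(\log n)$ with the following properties.*

*(a) For each fixed $f$ of at most polynomial growth, $\frac1n\sum_u f(M(v,u))\to\mathbb Ef(\xi)$ uniformly in $v$.*

*(b) The average of $\psi(M)$ on every $k$-rectangle is at most $\psi^*+\delta$.* (Proof: see Appendix B.)

### 4.2. Error analysis at a given overlap level

**Theorem 1.** *(a) On every hypergraph, a two-stage circuit with $2m$ wires computes a stochastic matrix $B$ with $\operatorname{err}_v(B)\le1-1/p_v$ for all $v$.*

*(b) Fix $P>1$ and $\delta>0$. There are $c_0,C>0$ such that, for all large $n$, some $n$-node hypergraph has the following properties. Its degrees are at most $(\log n)^C$, and all its overlap levels lie in $[P-\delta,P]$. Every stochastic matrix $B$ computed by a propagation circuit with at most $c_0n^2/\log^2 n$ wires satisfies*

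$$
\frac1n\sum_v\operatorname{err}_v(B)\ge1-\frac1P-\delta .
$$

(Proof: see Appendix C.)

The overlap level therefore determines the exact worst-case error of cheap nonnegative averaging. On these hypergraphs, improving on $1-1/P$ by more than $\delta$ takes $n/\operatorname{polylog} n$ ordinary attention layers.

### 4.3. Overlap-aware weightings

One might wish to discount repeated neighbors only partly. For $\phi:\mathbb N\to[0,\infty)$, let $A_\phi$ have entries $\phi(c(v,u))$. Call $\phi$ **amplifying** if

$$
\phi(x)=\sum_{j=0}^s a_j\binom xj\qquad\text{for some finite }s\text{ and }a_0,\dots,a_s\ge0 .
$$

For a Poisson variable $\xi$ of mean $\lambda>0$, define

$$
D_\lambda(\phi)=\inf_{\chi\text{ amplifying}}\mathbb E\,|\phi(\xi)-\chi(\xi)|.
$$

**Theorem 2.** *Let $\phi:\mathbb N\to[0,\infty)$ have at most polynomial growth.*

*(a) If $\phi$ is amplifying of degree $s$, then $A_\phi$ has a propagation circuit with $O(n\Delta^s)$ wires on every hypergraph of maximum degree $\Delta$. Otherwise $D_\lambda(\phi)>0$ for every $\lambda>0$.*

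*(b) Fix $\lambda,\delta>0$. There is $c_0>0$ such that, for all large $n$, some hypergraph of degree $O(\log n)$ has both of the following properties.*

- *Some propagation circuit with $n\operatorname{polylog} n$ wires achieves $\|B-A_\phi\|_1\le(D_\lambda(\phi)+\delta)n^2$.*
- *Every propagation circuit with at most $c_0n^2/\log^2 n$ wires has $\|B-A_\phi\|_1\ge(D_\lambda(\phi)-\delta)n^2$.*

(Proof: see Appendix D.)

For example, $x$ and $x^2$ are cheap. Each of $\min\{x,1\}$, $\sqrt x$, $\log(1+x)$ and $x^{3/2}$ has near-quadratic worst-case cost, even if a sufficiently small constant relative $\ell_1$ error is allowed.

### 4.4. Randomized propagation

A random propagation circuit is **$\epsilon$-accurate** if its law does not depend on the features and

$$
\mathbb E\,\big|(Bx)_v-(\bar Ax)_v\big|^2\le\epsilon^2\qquad\text{for all }v\text{ and all }x\in[-1,1]^n .
$$

Averaging $\lceil\epsilon^{-2}\rceil$ uniformly sampled neighbors of each node is $\epsilon$-accurate. Exact aggregation uses at most $n^2$ wires. So $O(n\min\{\epsilon^{-2},n\})$ wires suffice for $\epsilon\le1$.

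**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all large $n$, some table hypergraph has degree $O(\log n)$, has all overlap levels equal to $2\ln2+o(1)$, and forces*

$$
\mathbb EW\ge c_0\,\frac{n\min\{\epsilon^{-2},n\}}{\log^2 n}
$$

*for every $\epsilon\in[0,1/10]$ and every $\epsilon$-accurate random propagation circuit. At $\epsilon=0$, the minimum is $n$.* (Proof: see Appendix E.)

### 4.5. Circuit complexity analysis

**Corollary 1.** *For all large $n$, there is an $n\times n$ Boolean matrix $A$ with*

$$
\mathrm{OR}(A)=O(n\log\log n),\qquad \mathrm{SUM}(A)=\Omega(n^2/\log^2 n).
$$

*The OR circuit has depth three. The lower bound allows any depth and arbitrary nonnegative weights.* (Proof: see Appendix E.)

For matrices without zero rows, $\mathrm{OR}(A)\ge n$, so Lupanov's bound limits the gap to $O(n/\log n)$. Corollary 1 is within a factor $O(\log n\log\log n)$ of this limit.

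**Theorem 4.** *For infinitely many $n$, one can construct in deterministic polynomial time a hypergraph of polylogarithmic degree whose matrix $A$ requires $n^2/\operatorname{polylog} n$ wires in every propagation circuit. In particular, $\mathrm{SUM}(A)/\mathrm{OR}(A)\ge n/\operatorname{polylog} n$.* (Proof: see Appendix F.)

## 5. Comparative analysis

Table 1 compares five tasks on the hypergraph of Theorem 3, whose overlap levels are only about $1.39$.

**Table 1.** Proved costs on the same hypergraph.

| Task | Operations | Wires |
|---|---|---|
| Maximum over distinct neighbors | maximum | $O(n\log\log n)$ |
| Mean with repetitions | nonnegative sums | $O(n\log n)$ |
| Exact mean over distinct neighbors | nonnegative sums | $\Omega(n^2/\log^2 n)$ |
| The same mean, $\epsilon$-accurate, $n^{-1/2}\le\epsilon\le1/10$ | random nonnegative sums | $n/\epsilon^2$, up to a factor $O(\log^2 n)$ |
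| The same mean, any fixed positive row $\ell_1$ error | signed sums | $n\operatorname{polylog} n$ |

The last row shows that the sign restriction is necessary in our approximation bounds. The Bonferroni inequalities give

$$
\Big|\mathbf 1[x\ge1]-\sum_{j=1}^s(-1)^{j+1}\binom xj\Big|\le\binom x{s+1}.
$$

Each term of the sum is cheap by Theorem 2(a). After division by $|N(v)|$, Lemma 2(a) bounds the $\ell_1$ error of each row by $2(\ln2)^{s+1}/(s+1)!+o(1)$.

## 6. Conclusion

We determined, up to logarithmic factors, the worst-case cost of removing overlap by nonnegative linear propagation. Below near-quadratic cost, neither attention nor depth improves the guarantee $1-1/P$ of plain averaging. Sampling avoids this barrier at a nearly optimal cost, and subtraction avoids it approximately on the instance of Section 5. These are results about aggregation, and they do not bound classification accuracy on a particular dataset. The remaining logarithmic factors, and the cost of exact aggregation with signed weights, are open.

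## Appendix A. Lemma 1

*Proof.* Every nonnegative vector can be written as $f+\rho$, where $f$ is a nonnegative combination of indicators of $k$-subsets of its support, and $\rho\ge0$ has fewer than $k$ nonzero entries. To do so, choose $k$ positive entries, subtract their minimum from each, and repeat. Every step shrinks the support. We call this peeling.

Process the gates in topological order. At an input $g$, let $\rho_g$ be its unit vector and put $f_g=0$. At any other gate, peel

$$
\sum_{h\to g}w_{hg}\rho_h=f_g+\rho_g .
$$

The support of $f_g$ has size at most $(k-1)\operatorname{indeg}(g)$.

Let $\pi(h,g)$ be the sum, over paths from $h$ to $g$, of the products of their weights, with $\pi(g,g)=1$. By induction, the coefficient vector computed at $g$ is $\rho_g+\sum_h\pi(h,g)f_h$.

Let $o_v$ be the output gate of $v$. For each $h$, peel the vector $(\pi(h,o_v))_v$ as $f'_h+\rho'_h$. Let $E_0$ be the matrix with rows $\rho_{o_v}$. Then

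$$
B=\underbrace{\sum_h f'_hf_h^{\mathsf T}}_{R}+\underbrace{\sum_h\rho'_hf_h^{\mathsf T}+E_0}_{E}.
$$

The matrix $R$ is a nonnegative combination of $k$-rectangles. The sum in $E$ has at most $(k-1)^2W$ nonzero entries. A nonzero row of $E_0$ requires a wire into its output gate, so $E_0$ has at most $(k-1)W$ nonzero entries. The total is at most $k^2W$. ∎

## Appendix B. Lemma 2

*Proof.* We may assume $\delta\le1$. Put $\eta=\delta/(5\lambda+6)$. Let $t$ be the least multiple of $r$ with $t\ge C\ln n$, where $C\ge9/\eta$ is a large constant. Set

$$
q=\lceil t/\lambda\rceil,\qquad K=\lceil9q/\eta\rceil,\qquad k=\lceil K/\eta\rceil .
$$

Choose all entries independently and uniformly from $[q]$. We show that the table works with probability $1-o(1)$. We use the following Chernoff bound for a sum $T$ of independent indicators:

$$
\Pr(T\ge\tau)\le(e/4)^\tau\le e^{-\tau/3}\qquad\text{when }\tau\ge4\,\mathbb ET. \tag{B.1}
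$$

For (a), condition on row $v$. The vectors $M(v,u)$, $u\ne v$, are independent, and their coordinates are independent $\operatorname{Bin}(t/r,1/q)$ variables. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each of the at most $(t+1)^r$ possible values has frequency within $n^{-1/3}$ of its probability, for every $v$. Any fixed $f$ of polynomial growth is at most polylogarithmic on these values. The binomial laws converge to the law of $\xi$, with every moment bounded. This proves (a).

We prove (b) in three steps.

**Step 1: few entries are heavy.** Fix a set $X$ of $K$ nodes. Call an attribute–value pair $(i,a)$ *heavy* if more than $4K/q$ nodes $u\in X$ have $z_{ui}=a$, and *light* otherwise. An entry of the table is heavy if its pair is heavy. Call $X$ *balanced* if fewer than $\eta Kt$ of its $Kt$ entries are heavy.

For a fixed set $S$ of pairs, the number $T_S$ of entries of $X$ that lie in $S$ has mean $K|S|/q$. If $X$ is not balanced, its set $S$ of heavy pairs satisfies $T_S\ge\max\{4\mathbb ET_S,\eta Kt\}$. By (B.1), the probability that some $X$ is not balanced is at most

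$$
n^K\,2^{tq}\,e^{-\eta Kt/3}\le e^{-\eta Kt/9}=o(1).
$$

**Step 2: one further node.** Condition on the rows of $X$, and suppose that $X$ is balanced. There are at most $\eta tq/4$ heavy pairs. Attribute $i$ has $q_i\ge3q/4$ light values. For a node $v$, put

$$
F_v=\frac1K\sum_{u\in X}\psi(M(v,u)).
$$

Take $v\notin X$. Reveal which entries of row $v$ are heavy, together with their values. Their expected number is at most $\eta t/4$. By (B.1), there are at most $\eta t$ of them except with probability $e^{-\eta t/3}$. Condition on such an outcome. The remaining entries of row $v$ are independent and uniform on the light values.

For $u\in X$, write $M(v,u)=h_u+L_u$, where $h_u$ counts heavy agreements and is now fixed. The coordinates of $L_u$ are independent. Each is a sum of independent Bernoulli variables with parameters $1/q_i$, over the attributes of its block at which both $u$ and $v$ are light.

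Let $\lambda_{ub}$ be the mean of coordinate $b$ of $L_u$, and let $s_u$ be the number of heavy entries of $u$. Then

$$
\sum_{b=1}^r\Big|\lambda_{ub}-\frac t{rq}\Big|
\le\sum_i\Big(\frac1{q_i}-\frac1q\Big)+\frac{\eta t+s_u}q
\le\frac{\eta t}{3q}+\frac{\eta t+s_u}q .
$$

Since $X$ is balanced, the average of the right side over $u\in X$ is at most $7\eta\lambda/3$.

Le Cam's inequality states that a sum of independent Bernoulli variables with parameters $a_i$ is within total variation distance $\sum a_i^2$ of the Poisson law with the same mean. Here $\sum_iq_i^{-2}=o(1)$. The distance between two Poisson laws is at most the difference of their means, and $t/q\to\lambda$. So the distance between $L_u$ and $\xi$, averaged over $u$, is at most $7\eta\lambda/3+o(1)$. The conditional mean of $F_v$ is therefore at most $\psi^*+5\eta\lambda+o(1)$.

Changing one light entry of row $v$ to another light value affects at most $8K/q$ nodes of $X$. It changes $F_v$ by at most $16/q$. By McDiarmid's inequality, $F_v$ exceeds its conditional mean by $\eta$ with probability at most

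$$
\exp\Big(-\frac{\eta^2q^2}{128t}\Big)\le\exp\Big(-\frac{\eta^2t}{128\lambda^2}\Big).
$$

Call $v$ *bad for $X$* if $F_v>\psi^*+(5\lambda+2)\eta$. For large $C$ and $n$, the probability that $v$ is bad, given the rows of $X$, is at most $n^{-3}$.

**Step 3: all rectangles.** Given the rows of $X$, these events are independent for different $v\notin X$. The probability that at least $K$ of them occur is at most $n^Kn^{-3K}$. Take a union bound over the at most $n^K$ sets $X$ and use Step 1. With probability $1-o(1)$, every $X$ has fewer than $K$ bad nodes outside it.

Let $|Y|=k$. At most $2K\le2\eta k$ nodes of $Y$ are bad or belong to $X$, and each has $F_v\le\psi^*+2$. Hence the average of $\psi(M)$ on $Y\times X$ is at most $\psi^*+(5\lambda+6)\eta=\psi^*+\delta$. Averaging over the $K$-subsets of a $k$-set proves (b). ∎

## Appendix C. Proof for Theorem 1

*Proof.* (a) Sum the inputs within each hyperedge. At $v$, add these sums with weight $1/\sum_{e\ni v}|e|$. This gives the stochastic matrix $B_{vu}=c(v,u)/(p_v|N(v)|)$. Since $B_{vu}\ge\bar A_{vu}/p_v$ and $p_v\ge1$, the error is at most $1-1/p_v$.

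(b) Put $\lambda=\ln P$, $r=\lceil\lambda\rceil$ and $\mu=\lambda/r\le1$. Let $\xi_1$ be Poisson with mean $\mu$. For an integer $j\ge1$, set

$$
\beta=\Pr(\xi_1\ge j)^r,\qquad\theta=\Pr(\xi_1=j\mid\xi_1\ge j)^r .
$$

We have $\theta<1$, and $\theta\to1$ as $j\to\infty$. Fix $j$ with $P(1-\theta)<\delta/4$.

Let $\psi$ be the indicator of $\mathbf j=(j,\dots,j)$. Because $\mu\le1$, the largest atom of $\xi_1$ is $e^{-\mu}$. Thus $\psi^*=e^{-\lambda}=1/P$. Take the table of Lemma 2 with tolerance $\delta/4$.

For every choice of $j$ attributes in each block, and of values for these attributes, form the hyperedge of all nodes with those values. Discard empty hyperedges. Every node has degree $\binom{t/r}{j}^r$, which is polylogarithmic, and

$$
c(v,u)=\prod_{b=1}^r\binom{M_b(v,u)}j .
$$

By Lemma 2(a), uniformly in $v$,

$$
|N(v)|=(\beta+o(1))n,\qquad p_v\to\frac{(\mu^j/j!)^r}{\beta}=P\theta .
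$$

So all overlap levels lie in $[P-\delta,P]$ for large $n$. Moreover, a fraction $\theta+o(1)$ of the nodes $u\in N(v)$ have $M(v,u)=\mathbf j$.

Write $B=R+E$ by Lemma 1, and let $S$ be the support of $E$. Outside $S$ we have $B=R$. Also $\|R\|_1\le\|B\|_1=n$. Using Lemma 2(b) for the last term,

$$
\begin{aligned}
\sum_{v,u}\min\{B_{vu},\bar A_{vu}\}
&\le\sum_{S}\bar A_{vu}+\sum_{M\ne\mathbf j}\bar A_{vu}+\sum_{M=\mathbf j}R_{vu}\\
&\le\frac{2k^2W}{\beta n}+(1-\theta+o(1))\,n+\Big(\frac1P+\frac\delta4\Big)n .
\end{aligned}
$$

If $W\le\delta\beta n^2/(8k^2)$, this is at most $(1/P+\delta)n$ for large $n$. Since $k=O(\log n)$, the theorem follows. ∎

## Appendix D. Proof for Theorem 2

*Proof.* (a) For each set of $j\le s$ hyperedges with a nonempty intersection, use one gate to sum the inputs in that intersection. Send the result to the members of the intersection with weight $a_j$. For $j=0$, use the set of all nodes. Input $u$ reaches output $v$ with total weight $\sum_ja_j\binom{c(v,u)}j$. The number of wires is at most $2n\sum_{j\le s}\binom\Delta j$.

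Now suppose that $D_\lambda(\phi)=0$. Then $\phi$ is a pointwise limit of amplifying functions. The coefficient $a_j$ of such a function is its $j$th forward difference at zero, so all forward differences of $\phi$ at zero are nonnegative. Newton's formula expresses $\phi$ as a nonnegative series in the $\binom xj$. Polynomial growth forces this series to be finite, so $\phi$ is amplifying.

(b) Write $D=D_\lambda(\phi)$. The amplifying functions form a convex cone in $L^1$ of the Poisson law. By the Hahn–Banach theorem, there is $\psi:\mathbb N\to[-1,1]$ with

$$
\mathbb E\,\psi(\xi)\phi(\xi)=D,\qquad\mathbb E\,\psi(\xi)\binom\xi j\le0\quad\text{for all }j\ge0 .
$$

The identity $\mathbb E\,\psi(\xi)\binom\xi j=\frac{\lambda^j}{j!}\,\mathbb E\,\psi(j+\xi)$ gives $\psi^*\le0$. Take the hypergraph of the table from Lemma 2, with $r=1$ and a small tolerance $\eta$.

For the upper bound, choose an amplifying $\chi$ with $\mathbb E|\phi(\xi)-\chi(\xi)|<D+\delta/2$. Compute $A_\chi$ by part (a), and apply Lemma 2(a) to $|\phi-\chi|$.

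For the lower bound, let $\Psi_{vu}=\psi(M(v,u))-\eta$. Write $B=R+E$ by Lemma 1, and let $S$ be the support of $E$. Lemma 2(b) gives $\langle\Psi,R\rangle\le0$. Therefore

$$
(1+\eta)\|R-A_\phi\|_1\ge\langle\Psi,A_\phi\rangle=\big(D-\eta\,\mathbb E\phi(\xi)+o(1)\big)n^2 .
$$

Outside $S$ we have $R=B$. On $S$, the inequality $0\le R\le B$ gives $|R-A_\phi|\le|B-A_\phi|+A_\phi$ entrywise. By Cauchy–Schwarz,

$$
\|B-A_\phi\|_1\ge\|R-A_\phi\|_1-k\sqrt W\,\|A_\phi\|_F .
$$

Lemma 2(a) gives $\|A_\phi\|_F=O(n)$. Choosing first $\eta$ and then $c_0$ small enough completes the proof. ∎

## Appendix E. Proof for Theorem 3 and Corollary 1

*Proof of Theorem 3.* Apply Lemma 2 with $r=1$, $\lambda=\ln2$, $\psi(x)=\mathbf 1[x=1]$ and tolerance $0.05$. Here $\psi^*=1/2$. Uniformly in $v$, we have $|N(v)|=(1/2+o(1))n$ and $p_v\to2\ln2$. The fraction of nodes $u\in N(v)$ with $M(v,u)=1$ tends to $\ln2$.

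Let $\Psi_{vu}=\mathbf 1[M(v,u)=1]-0.55$. Its sum on every $k$-rectangle is nonpositive. By Lemma 1, every propagation circuit satisfies

$$
\langle\Psi,B\rangle\le\|E\|_1\le k\sqrt W\,\|B\|_F . \tag{E.1}
$$

For large $n$, each row satisfies $\langle\Psi_v,\bar A_v\rangle\ge0.14$. Apply $\epsilon$-accuracy at $v$ to the feature vector $x=\Psi_v$, and sum over $v$. This gives $\mathbb E\langle\Psi,B\rangle\ge(0.14-\epsilon)n\ge n/25$.

Next, average the accuracy condition over uniformly random $x\in\{-1,1\}^n$. This gives $\mathbb E\|B_v-\bar A_v\|_2^2\le\epsilon^2$. Since $\|\bar A_v\|_2^2\le3/n$, we obtain $\mathbb E\|B\|_F^2\le2n\epsilon^2+6$.

Taking expectations in (E.1) and applying Cauchy–Schwarz,

$$
\frac{n^2}{625}\le k^2\,(2n\epsilon^2+6)\,\mathbb EW .
$$

As $k=O(\log n)$, the bound follows. ∎

*Proof of Corollary 1.* Use the same hypergraph. A circuit for $A$ gives a circuit for $\bar A$ with at most $n$ further wires. The lower bound is then the case $\epsilon=0$ of Theorem 3.

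For the upper bound, recall from Appendix B that $q=O(\log n)$. Divide the attributes into $O(\log\log n)$ groups, each of size at most $\ln n/(4\ln q)$. Each group has at most $n^{1/4}$ value patterns.

For each group, create two layers with one gate per pattern. Join each input to its own pattern in the first layer. Join a first-layer pattern to a second-layer pattern whenever they agree in some attribute. Finally, feed each output from its own pattern in the second layer.

This uses at most $2n+\sqrt n$ wires per group. A path leads from $u$ to $v$ exactly when they agree in some attribute, so the OR circuit computes $A$. ∎

## Appendix F. Proof for Theorem 4

We use the strong extractors of Guruswami et al. (2009) in the following form. For every fixed $\eta>0$ there is $C$ such that, for all $2\le\kappa\le\ell$, there is a polynomial-time map

$$
\operatorname{Ext}:\{0,1\}^\ell\times\{0,1\}^s\to\{0,1\}^{\lfloor\kappa/2\rfloor},\qquad s=\lceil C\log\ell\rceil,
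$$

with this property. If $x$ is uniform on any set of at least $2^\kappa$ strings and $i$ is an independent uniform seed, then $(i,\operatorname{Ext}(x,i))$ is within total variation distance $\eta$ of uniform.

*Proof.* **Step 1: the construction.** Put $\delta=1/100$ and $\eta=\delta^2/4$. For large $\ell$, take $\kappa=2(s+1)$, $t=2^s$ and $q=2t$, so that $2^\kappa=q^2$. Identify the outputs with the field $\mathbb F_q$ and the seeds with $t$ distinct field elements.

The nodes are the triples $(x,a,b)\in\{0,1\}^\ell\times\mathbb F_q^2$. Attribute $i$ of such a node is

$$
\operatorname{Ext}(x,i)+a+bi .
$$

Thus $n=2^\ell q^2$, and $t$ and $q$ are polylogarithmic in $n$. Any two attributes of a uniformly random node are independent and uniform. Therefore

$$
\sum_{v,u}M=\frac{n^2}2,\qquad\sum_{v,u}M(M-1)\le\frac{n^2}4 . \tag{F.1}
$$

For a node set $X$, let $P_X(e)=|X\cap e|/|X|$. Call a hyperedge $e$ *regular for $X$* if $|qP_X(e)-1|\le\delta$.

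Suppose that $|X|\ge K_0:=q^4/\eta$, and split $X$ according to $(a,b)$. Classes with fewer than $q^2$ nodes hold at most a fraction $\eta$ of $X$. The extractor applies to each remaining class. Hence the pair consisting of a random attribute and its value at a random node of $X$ is $2\eta$-close to uniform. By Markov's inequality, all but a fraction $4\eta/\delta=\delta$ of the $tq$ hyperedges are regular for $X$.

**Step 2: an inequality on rectangles.** Let $k=\lceil2tK_0/\delta\rceil$, and consider a $k$-rectangle $Y\times X$ on which $M\ge1$. Expectations in this step refer to a uniformly random pair in it.

Call a hyperedge *light* if it is regular for both $X$ and $Y$. Write $M=H+L$, where $L$ counts the light common hyperedges. Then $\mathbb EL\le(1+\delta)^2/2$.

Call $e$ *large* if both $X\cap e$ and $Y\cap e$ have at least $K_0$ nodes. The hyperedges that are not large contribute at most $2tK_0/k\le\delta$ to $\mathbb EM=\sum_eP_X(e)P_Y(e)$.

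If $e$ is large, at least $(1-4\delta)tq$ hyperedges are regular for all four sets $X$, $Y$, $X\cap e$ and $Y\cap e$. The hyperedge $e$ is not among them, since $P_{X\cap e}(e)=1$. Given that both nodes lie in $e$, the expected number of other light common hyperedges is therefore at least

$$
\lambda'=(1-4\delta)(1-\delta)^2/2>0.47 .
$$

Summing over large $e$ and using $\mathbb EM\ge1$, we obtain

$$
\begin{aligned}
\mathbb E[M(M-1)]&\ge2\,\mathbb E[HL]+\mathbb E[L(L-1)]\\
&\ge\lambda'\,(2\,\mathbb EM-\mathbb EL-2\delta)\ge\tfrac23\,\mathbb EM .
\end{aligned} \tag{F.2}
$$

**Step 3: counting wires.** Suppose that a propagation circuit computes $A$, and write $A=R+E$ by Lemma 1. Every rectangle with a positive coefficient in $R$ lies in the support of $A$. By (F.2), (F.1) and $R\le A$,

$$
\langle M,R\rangle\le\tfrac32\sum_{v,u}M(M-1)R_{vu}\le\frac{3n^2}8 .
$$

Since $\langle M,A\rangle=n^2/2$, it follows that $\langle M,E\rangle\ge n^2/8$.

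The entries of $E$ are at most one, so $\|E\|_F\le k\sqrt W$. Equation (F.1) gives $\|M\|_F\le n$. By Cauchy–Schwarz, $W\ge n^2/(64k^2)$, where $k$ is polylogarithmic in $n$. Two-stage propagation gives $\mathrm{OR}(A)\le2nt$, which completes the proof. ∎
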